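# Symmetry Breaking with Continuous Variables: Compact Narrowings and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetry breaking constraints should keep at least one copy of every solution of a symmetric program, and as few copies as possible. With bounded continuous variables they define a closed set, and this can force several copies to survive. We show that polynomially many copies can be achieved with a polynomial-size mixed-binary linear system, for every finite group of integer matrices. The system is generated in randomized polynomial time, with exponentially small failure probability, and copies are counted in the original variables. For permutation groups of degree $n$, we obtain $O(n^2\log n)$ copies with coefficients of size $O(n^2)$. A deterministic construction of quasipolynomial size leaves at most $n-1$ copies, which is optimal for cyclic groups of prime degree. For some permutation groups, every closed convex set of constraints leaves exponentially many. We apply the results to the rotations and relabellings of the Kissing Number Problem.

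## 1 Introduction

Let $P$ be a Mixed-Integer Nonlinear Program (MINLP) with bounded variables,

$$\min\{f(x)\mid c(x)\le 0,\ x\in[x^L,x^U],\ x_i\in\mathbb Z\ \text{for } i\in Z\},$$

where $x\in\mathbb R^n$. Let $G$ be a finite group of linear maps preserving its feasible region and objective function. The points of the orbit $xG$ are the *copies* of $x$. Branch-and-Bound (BB) suffers when an optimum has many copies.

Liberti [16] proposed to compute a permutation group $G$ from the formulation and to adjoin Symmetry Breaking Constraints (SBCs). The result is a *narrowing*: a program whose optima yield optima of $P$, and which is feasible if $P$ is. He wanted SBCs that are generated automatically for every group, apply to continuous variables and are numerically well behaved. He accepted weaker constraints as the price of these properties. We ask how high that price must be.

**1.1 Definition**
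Let $X\subseteq\mathbb R^n$ be $G$-invariant. A set $F\subseteq X$ is *valid* if it meets every orbit in $X$. Its *multiplicity* is $\max_{x\in X}|xG\cap F|$.

Restricting $P$ to a valid set gives a narrowing. Conversely, SBCs that depend only on $G$ must define a valid set, since each orbit $x^*G$ is the set of minima of an invariant polynomial. For a permutation group one may take $\prod_{g\in G}\|x-x^*g\|_2^2$.

We allow bounded auxiliary variables, and let $F$ be the projection of the constraint set on $x$. Then $F$ is closed, which is the main difficulty. The lexicographically largest points of the orbits form a valid set of multiplicity one, but its closure can have exponential multiplicity.

Our main result covers all finite groups of integer matrices. Up to a rational change of coordinates, these are all the finite groups of rational affine maps.

**1.2 Theorem**
*Given generators of a finite group $G\le GL_n(\mathbb Z)$, a randomized polynomial-time algorithm outputs a mixed-binary linear system whose projection is $F\cap[-1,1]^n$, where $F$ is a closed cone. With probability at least $1-2^{-n}$, the set $F$ is valid in $\mathbb R^n$ and its multiplicity is bounded by a polynomial in the input length.*

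The successful event covers all real points at once. For permutation groups we also control the coefficients and the effect of a feasibility tolerance.

**1.3 Theorem**
*Given generators of $G\le S_n$, $n\ge2$, a randomized polynomial-time algorithm outputs a linear system in $x\in[0,1]^n$ and auxiliary binary variables, with integer coefficients of absolute value $O(n^2)$. With probability at least $1-2^{-n}$:*

*(a) its projection is valid in $[0,1]^n$ and has multiplicity $O(n^2\log n)$;*

*(b) for every $0\le\varepsilon<1$, if each constraint may be violated by $\varepsilon$ while the auxiliary variables remain binary, then the surviving points of each orbit fall into $O(n^2\log n)$ sets of diameter $O(n^5\varepsilon)$ in the maximum norm.*

A larger system attains the best possible worst-case multiplicity.

**1.4 Theorem**
*Given generators of $G\le S_n$, $n\ge2$, a deterministic quasipolynomial-time algorithm outputs a linear system in $x\in[0,1]^n$ and auxiliary binary variables, with integer coefficients of absolute value $O(n)$, whose projection is valid. It keeps at most $r$ copies of each point with $r+1\ge2$ distinct component values, and exactly one copy of almost every point. In particular its multiplicity is at most $n-1$. The time is polynomial if the nonabelian composition factors of $G$ have bounded order.*

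**1.5 Theorem**
*(a) Let $n$ be prime and let $C_n$ act by cyclic shifts. For each $1\le r\le n-1$, every closed valid set in $[0,1]^n$ contains at least $r$ copies of some point with at most $r+1$ distinct component values.*

*(b) Let $n=5k$ and let $(C_5)^k$ shift $k$ disjoint blocks of five variables. Every closed convex valid set in $[0,1]^n$ has multiplicity at least $4^{n/5}$.*

Thus the price of generality is exponential for linear inequalities, however many are used, and polynomial once auxiliary binary variables are allowed.

These results concern what compact formulations can express. A surviving point may have many extensions to the auxiliary variables, the polynomials bounding the system sizes have high degree, and we make no claim about BB running times. The coefficients in Thm. 1.2 have polynomial bit length but may be large.

Sect. 2 fixes notation and Sect. 3 discusses earlier work. Thm. 1.5 is proved in Sect. 4 and Thm. 1.4 in Sect. 5. Sect. 6 develops a random selection procedure, from which we derive Thm. 1.3 in Sect. 7 and Thm. 1.2 in Sect. 8. Sect. 9 treats the Kissing Number Problem.

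## 2 Notation

We write $[n]=\{1,\dots,n\}$. Vectors are rows, groups act on the right, and $|x|$ is the maximum norm of a vector $x$. We use the standard fact that $N$ linear forms in $k$ variables have at most $(2N+1)^k$ sign vectors.

Consider a Boolean circuit which, on each input (a *certificate*), either rejects or outputs a list of homogeneous linear inequalities with integer coefficients. The circuit *describes* the union $F$ of the resulting cones. We specify circuits by algorithms, since an algorithm can be converted into a circuit with polynomial overhead.

A *comparison* of weight $a+b$ is an inequality $a(x_p-x_q)\le b(x_r-x_s)$ with integers $a,b\ge0$.

**2.1 Lemma**
*From a circuit describing $F$, one can compute in polynomial time a mixed-binary linear system projecting onto $F\cap[-1,1]^n$. If the circuit only outputs comparisons of weight at most $W=n^{O(1)}$, one can compute a system for $F\cap[0,1]^n$ with only binary auxiliary variables and integer coefficients $O(W)$.*

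*Proof.* Use a binary variable for each wire. Express a NOT gate by $t=1-t'$, and an AND gate by $t\le t'$, $t\le t''$, $t\ge t'+t''-1$. Require acceptance.

The output inequalities are linear in the products $tx_i$, where $t$ is a bit of a coefficient. Replace each product by a variable $y$ with $-t\le y\le t$ and $t-1\le y-x_i\le 1-t$.

For the second statement, let the circuit output one bit $t$ for each possible comparison, indicating whether it is on the list, and impose
$$a(x_p-x_q)-b(x_r-x_s)\le(a+b)(1-t).\qquad\square$$

## 3 Literature review

Earlier work falls into three categories: (a) linear SBCs; (b) SBCs on finite domains; (c) topological obstructions.

Category (a) includes the orbit constraints of [16], the fundamental domains of Friedman [12], and the stabilizer chain constraints of Liberti and Ostrowski [17] and Salvagnin [20]. Verschae, Villagra and von Niederhäusern [22] showed that the last of these give a fundamental domain with at most $n-1$ facets for every permutation group. They also showed that it can contain exponentially many copies of a binary point. By Thm. 1.5(b), no other choice of linear inequalities avoids exponential multiplicity on real points.

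In category (b), complete lexicographic symmetry breaking is NP-hard [7]. Anders, Brenner and Rattan [1] showed that generating any complete Boolean SBCs in polynomial time would put graph isomorphism in coNP. They also derived complete SBCs of quasipolynomial size from Babai's canonization algorithm [3]. Thm. 1.4 is the counterpart of the latter result for real variables. Compact partial SBCs for graphs are studied experimentally in [6]. A framework for lexicographic propagation over general variable domains is given in [9].

In category (c), Dym, Lawrence and Siegel [10] showed that continuous canonical forms do not exist for common actions on point clouds. For these actions they constructed continuous weighted families of representatives, of polynomial size in fixed dimension. Thm. 1.5(a) is an application of the classical covering argument behind the Schwarz genus [21].

Our constructions borrow three further ideas. Certifying the size of a set by listing its elements with small hash values is due to Goldwasser and Sipser [13]. Using several thresholds, so that one avoids all borderline cases, is the idea of the coloured covers of Ostrand [19]. Decomposing a real vector into scales by lattice reduction goes back to Frank and Tardos [11].

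One round of hashing can thin out a finite domain. It does not suffice for a closed set of real points, because a point with a large stabilizer is a limit of exponentially many types of generic points, whose representatives must be chosen consistently. We obtain this consistency from a critical branching process along chains of stabilizers. To our knowledge, no polynomial-size SBCs of polynomial multiplicity were known for continuous variables and arbitrary permutation groups, let alone matrix groups.

## 4 Lower bounds

We use Dold's theorem [8]: if a nontrivial finite group acts freely on finite complexes $X$ and $Y$, where $X$ is $k$-connected and $\dim Y\le k$, then there is no continuous equivariant map $X\to Y$.

*Proof of Thm. 1.5.* (a) The case $r=1$ is trivial, so let $r\ge2$. The points with smallest component $0$ and largest component $1$ form an $(n-2)$-sphere. It is triangulated by the simplices whose vertices are the indicator vectors of a chain of nonempty proper subsets of $[n]$. The points with at most $r+1$ distinct values form the $(r-1)$-skeleton $X$, which is $(r-2)$-connected. As $n$ is prime, $C_n$ acts freely on $X$.

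Suppose a closed valid set $F$ contains at most $r-1$ points of each orbit in $X$. The closed sets $(F\cap X)g$ cover $X$, and no $r$ of them meet. By compactness, the same holds for their $\eta$-neighbourhoods for some $\eta>0$.

Normalize the functions $\max\{0,\eta-\operatorname{dist}(x,(F\cap X)g)\}$ to have sum one. They define an equivariant map from $X$ to the $(r-2)$-skeleton of the simplex with vertex set $C_n$. The action on this skeleton is free, contradicting Dold's theorem.

(b) Apply (a) to the points supported on block $i$. This gives four distinct points $u_{i1},\dots,u_{i4}\in F$ in one orbit. By convexity, $F$ contains $\frac1k\sum_i u_{i,a_i}$ for every $a\in[4]^k$. These $4^k$ points are distinct and lie in one orbit. □

## 5 SBCs from canonical forms

### 5.1 Gaps and flags

Let $m=n-1$, and let $z_1\le\dots\le z_n$ be the sorted components of $x$. The *gaps* of $x$ are $d_k=z_{k+1}-z_k$ for $k\in[m]$. They are unchanged by permuting $x$. If $d_k>0$, let $S_k(x)$ be the set of positions of the $k$ smallest components.

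**5.1 Lemma**
*Let $x',x''$ be permutations of $x$, and let $U$ be a set of indices of positive gaps. If $S_k(x')=S_k(x'')$ for all $k\in U$, then $|x'-x''|\le\sum_{k\notin U}d_k$.*

*Proof.* Put $S_0=\emptyset$ and $S_n=[n]$. Each position $i$ lies in $S_l\setminus S_k$ for consecutive elements $k<l$ of $U\cup\{0,n\}$. Both $x'_i$ and $x''_i$ lie in $[z_{k+1},z_l]$, whose length is $\sum_{k<t<l}d_t$. □

A *layered flag* consists of disjoint nonempty blocks $B_1,\dots,B_t\subseteq[m]$ and nested sets $S_k\subset[n]$ with $|S_k|=k$, one for each $k\in\bigcup_iB_i$. Its *prefixes* are obtained by deleting final blocks together with their sets. Permutations act on the sets and leave the blocks unchanged. We encode the sets by the string $i\mapsto\min\{k\mid i\in S_k\}$, with value $n$ if there is no such $k$.

Given generators of $H\le S_n$ and a string $y$, one can compute in quasipolynomial time generators of the stabilizer of $y$, and a canonical representative that is the same for all strings in $yH$ [2, 3]. The time is polynomial if the nonabelian composition factors of $H$ have bounded order [4]. This property is inherited by subgroups.

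Call a layered flag *canonical* if each nonempty prefix is its own canonical representative under the stabilizer in $G$ of the preceding prefix. At each step we use the generators computed at the previous step. Prefixes of canonical flags are canonical. By induction on the number of blocks, every $G$-orbit of layered flags contains exactly one canonical flag.

### 5.2 The constraints

For a permutation $\pi$, write $\delta_k=x_{\pi(k+1)}-x_{\pi(k)}$. The *sorting constraints* are

$$x_{\pi(k)}\le x_{\pi(l)}\qquad(k<l).\tag{1}$$

A certificate consists of $\pi$, an integer $j\in[m]$, and an ordering $\kappa$ of $[m]$ cut into consecutive blocks. It is accepted if the layered flag with these blocks and $S_k=\pi([k])$ is canonical. With $e_l=\delta_{\kappa(l)}$, the circuit outputs (1) and, for $l<m$,

$$\begin{cases}(j+1)e_{l+1}\le e_l&\text{if a block ends at position }l,\\ e_{l+1}\le e_l\le je_{l+1}&\text{otherwise.}\end{cases}\tag{2}$$

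For each positive integer $j'<j$, the certificate also names a position $l$, and the circuit outputs

$$j'e_{l+1}\le e_l\le(j'+1)e_{l+1}.\tag{3}$$

*Proof of Thm. 1.4.* Let $F$ be the set described. Lemma 2.1 gives the bounds on time and coefficients. Fix $x$ with positive gaps $e_1\ge\dots\ge e_r$, so that $x$ has $r+1$ distinct values.

*Validity.* Let $j$ be the least positive integer such that no ratio $e_l/e_{l+1}$ with $l<r$ lies in the open interval $(j,j+1)$. Each ratio excludes at most one integer, so $j\le m$. Let $\pi$ sort $x$, and let $\kappa$ list the gaps in nonincreasing order. Cut at the positions $l<r$ where the ratio is at least $j+1$, and at position $r$ if $0<r<m$. Then (1)–(3) hold. If $g\in G$ makes the resulting flag canonical, then $xg\in F$.

*Multiplicity.* Let $r\ge1$ and $x'\in xG\cap F$. By (1) and (2), the certificate of $x'$ lists the gaps in nonincreasing order, and a block ends at position $r$. A block ends at $l<r$ exactly when $e_l/e_{l+1}>j$. In particular, equal gaps are never separated.

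As $j$ varies, these sets of cuts form a chain of subsets of $[r-1]$. There are therefore at most $r$ possibilities for the blocks covering the positive gaps. For each possibility, the corresponding prefix has sets $S_k(x')$, so it lies in a $G$-orbit determined by $x$. It is canonical, hence unique, and it determines $x'$ by Lemma 5.1.

Finally, for almost every $x$ all gaps are positive and no ratio $e_l/e_{l+1}$ is an integer. Then (2) and (3) determine $j$, and one copy survives. □

## 6 Random selection in a tree

We now replace canonical forms by a random choice that a polynomial-size circuit can check. Throughout, $\gamma=1/(100n)$.

### 6.1 A branching process

**6.1 Lemma**
*Let $q>0$ be even and $K=200nq$. Consider $K$ finite rooted trees of depth at most $n$, whose non-root nodes are marked at random, $nq$-wise independently. Suppose the marking probabilities of the children of each internal node have sum in $[1-\gamma,1+\gamma]$. Let $Y$ count the leaves for which all non-root nodes on the path from the root are marked. Then*
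$$\Pr(|Y-K|\ge K/2)\le2^{1-q}.$$

*Proof.* Each monomial of $(Y-K)^q$ involves at most $nq$ marks. To bound its expectation we may therefore assume full independence.

Let $Y_\nu$ be the count for the subtree rooted at $\nu$. Let $\lambda=\pm\gamma$ and $\lambda_t=\lambda+3t\gamma^2$, so that $|\lambda_t|\le1.03\gamma$ for $t\le n$. We claim that $\mathbb E e^{\lambda Y_\nu}\le e^{\lambda_t}$ if $\nu$ has height at most $t$.

This is clear for a leaf. Otherwise let the children $\nu'$ have marking probabilities $p_{\nu'}$ with sum $a$. By induction,

$$\mathbb Ee^{\lambda Y_\nu}=\prod_{\nu'}\bigl(1+p_{\nu'}(\mathbb Ee^{\lambda Y_{\nu'}}-1)\bigr)\le\exp\bigl(a(e^{\lambda_{t-1}}-1)\bigr).$$

The exponent is at most $a(\lambda_{t-1}+\lambda_{t-1}^2)\le\lambda_{t-1}+3\gamma^2$, which proves the claim.

Since $\gamma K=2q$, we obtain $\mathbb Ee^{\pm\gamma(Y-K)}\le e^{0.03\gamma K}=e^{0.06q}$. The inequality $u^q\le(q/(e\gamma))^qe^{\gamma|u|}$ now gives
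$$\mathbb E(Y-K)^q\le2(K/2)^qe^{-0.94q}.$$
Markov's inequality completes the proof. □

### 6.2 Tagged trees

Let $G\le GL_n(\mathbb Z)$ be finite and given by generators. We need two facts.

First, an invariant inner product can be computed in polynomial time. The operator $T\mapsto|G|^{-1}\sum_g gTg^\top$ is the projection onto the invariant matrices along the span of the matrices $sTs^\top-T$, where $s$ ranges over the generators. It can thus be computed by linear algebra. Applying it to the identity and clearing denominators gives a positive definite integer matrix $A$ for which $\langle x,y\rangle=xAy^\top$ is $G$-invariant.

Let $\|\cdot\|$ be the associated norm. We can compute an integer $\Lambda$ of polynomial bit length with

$$\Lambda^{-1}|x|\le\|x\|\le\Lambda|x|.\tag{4}$$

In particular, all entries of all elements of $G$ have absolute value at most $\Lambda^2$.

Second, membership and order in finite rational matrix groups can be computed in Las Vegas polynomial time [5]. A circuit can perform these computations without error if its certificate supplies successful coin tosses.

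A *tagged tree* is a rooted tree of depth at most $n$, whose nodes are bit strings of a fixed polynomial length $\sigma$, with the following properties.

- A polynomial-time algorithm recognizes nodes. For each node $\nu$ it computes the parent $\nu^-$ and a list $y_\nu$ of integer vectors, the *tag*.
- The pointwise stabilizers $G_\nu\le G$ of the tags satisfy $G_{\rm root}=G$ and $G_\nu\le G_{\nu^-}$.

Given a positive integer $M$ of polynomial bit length, the *rate* of a non-root node $\nu$ is $1/b_\nu$, where
$$b_\nu=M\,|G_{\nu^-}|/|G_\nu|.$$
A subtree containing the root is *balanced* if, at each of its internal nodes, the rates of the children in the subtree have sum in $[1-\gamma,1]$. Its leaves need not be leaves of the whole tree.

**6.2 Theorem**
*Let a tagged tree, $M$, and a polynomially bounded integer $h\ge n$ be given. A randomized polynomial-time algorithm defines a set of selected nodes, closed under taking parents, and outputs a circuit. For any fixed family of at most $2^h$ balanced subtrees, the following hold with probability at least $1-2^{-n}$:*

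*(a) every subtree in the family has at least one and at most $O(nh)$ selected leaves;*

*(b) a node is selected if and only if the circuit accepts it with some certificate.*

*Proof.* Put $q=2h+2$, $q'=2(\sigma+n+2)$, $K=200nq$ and $K'=200nq'$.

We hash pairs $(s,\nu)$ with $s\in[K]$, and triples $(s,y_\nu g,y_\nu g')$ with $s\in[4K']$ and $g,g'\in G$. Encode these objects injectively in a field of order $2^\beta$, where $\beta$ is polynomially bounded and $2^\beta\ge4M|G|^2/\gamma$. Identify the field elements with $0,\dots,2^\beta-1$.

Choose a uniformly random polynomial $\varphi$ of degree less than $n(q+4q')$. Its values are $n(q+4q')$-wise independent. Call an object $u$ *$b$-marked* if $b\,\varphi(u)<2^\beta$. For $1\le b\le4M|G|^2$, this event has probability in $[1/b,(1+\gamma)/b]$.

(a) Select $\nu$ if there is $s\in[K]$ such that $(s,\nu')$ is $b_{\nu'}$-marked for every non-root node $\nu'$ on the path to $\nu$. Apply Lemma 6.1 to $K$ copies of a balanced subtree. Except with probability $2^{1-q}$, the subtree has between $1$ and $3K/2$ selected leaves. The total failure probability over the family is at most $2^{-n-1}$.

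(b) The circuit needs the exact orders $|G_\nu|$ along a path. For each node on the path, the certificate supplies generators of a subgroup $H\le G$ fixing the tag. The circuit checks this and computes $b=(|G|/|H|)^2$. The certificate must also supply $2K'$ distinct $b$-marked triples $(s,y_\nu g,y_\nu g')$, together with the elements $g,g'\in G$.

Let $O=y_\nu G$. Applying Lemma 6.1 to $4K'$ stars with $|O|^2$ leaves shows that more than $2K'$ triples are $|O|^2$-marked. Hence $H=G_\nu$ can be certified.

Applying it to $K'$ stars with $4|O|^2$ leaves shows that fewer than $3K'/2$ triples are $4|O|^2$-marked. If $H$ is a proper subgroup of $G_\nu$, then $b\ge4|O|^2$, so $H$ cannot be certified.

These two statements hold for all nodes except with probability at most $2^{\sigma+2-q'}\le2^{-n-1}$. The circuit then knows the numbers $b_{\nu'}$ and checks the marks for a seed $s$ given in the certificate. □

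## 7 SBCs for permutation groups

Let $G\le S_n$ and $M=J=100n^2$. A node of our tree is a layered flag in which each block $B_i$ carries a label $j_i\in[J]$. Its parent is obtained by deleting the last block. Its tag lists the indicator vectors of its sets.

A certificate consists of a selected node, certified as in Thm. 6.2, a permutation $\pi$ with $S_k=\pi([k])$ for all sets of the node, and an index $\ell_i\in B_i$ for each block. If the node has $t$ blocks, the circuit outputs (1) and

$$\delta_k\le\delta_{\ell_i}\le j_i\delta_k\qquad(i\le t,\ k\in B_i),\tag{5}$$

$$(j_i+1)\delta_k\le\delta_{\ell_i}\qquad(i\le t,\ k\notin B_1\cup\dots\cup B_i),\tag{6}$$

$$\delta_k\le0\qquad(k\notin B_1\cup\dots\cup B_t).\tag{7}$$

These are comparisons of weight at most $J+2$, so Lemma 2.1 gives a system of the form required by Thm. 1.3.

*Proof of Thm. 1.3.* For $x\in[0,1]^n$ and $\theta\ge0$, we define a subtree $T(x,\theta)$ from the root down. At a node $\nu$, let $U$ be the union of its blocks and let $\Delta=\max_{k\notin U}d_k$, with $\Delta=0$ if $U=[m]$. If $\Delta\le\theta$, then $\nu$ is a leaf. Otherwise, for each $j\in[J]$, append with label $j$ the block

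$$B=\{k\notin U\mid(j+\tfrac12)d_k\ge\Delta\}.\tag{8}$$

The children of $\nu$ are the resulting extensions whose sets are the $S_k(x')$, $k\in U\cup B$, for some $x'\in xG$.

For fixed $j$, these children form one $G_\nu$-orbit, so their rates have sum $1/J$. Hence $T(x,\theta)$ is balanced.

Define $T^-(x)\subseteq T(x,0)$ by discarding, at each internal node, the labels $j$ for which some ratio $\Delta/d_k$ with $k\notin U$ and $d_k>0$ lies in $(j,j+1)$. At most $n=\gamma J$ labels are discarded, so $T^-(x)$ is balanced too.

All these trees are determined by the signs at $(x,\theta)$ of the forms $x_p-x_q-\theta$ and $a(x_p-x_q)-b(x_r-x_s)$, with integers $0\le a,b\le2J+2$. There are thus $2^{O(n\log n)}$ of them. Apply Thm. 6.2 to this family with $h=O(n\log n)$, and assume its conclusions.

*Validity.* Take a selected leaf of $T^-(x)$ and a point $x'\in xG$ giving its sets. Let $\pi$ sort $x'$, and let $\ell_i$ index a largest gap of $B_i$. Since no relevant ratio lies in $(j_i,j_i+1)$, (8) implies (5) and (6). At a leaf $\Delta=0$, so (7) holds. Thus $x'$ survives.

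*Multiplicity and tolerance.* Let $x'\in xG$ satisfy the system within $\varepsilon<1$. The gate constraints have integer data, so they hold exactly. Hence (1) and (5)–(7) hold within $\varepsilon$ for some selected node $\nu^*$.

By (1), $|x'_{\pi(k)}-z_k|\le\varepsilon$, and $\pi([k])=S_k(x')$ whenever $d_k>\varepsilon$. It follows that (5)–(7), with $d$ in place of $\delta$, hold within $\eta=(2J+5)\varepsilon$. Put $\theta=(4J+2)\eta$.

Follow the path from the root to $\nu^*$. Suppose the current node belongs to $T(x,\theta)$, has the sets $S_k(x')$, and has $\Delta>\theta$. By (7), it is not $\nu^*$. Let the next block be $B'$, with label $j$ and chosen index $\ell$. By (5) and (6), $\Delta-\eta\le d_\ell\le\Delta$. Therefore

$$jd_k\ge\Delta-2\eta\quad(k\in B'),\qquad(j+1)d_k\le\Delta+\eta\quad(k\notin U\cup B').$$

As $\Delta>(4j+2)\eta$, the first inequality gives $(j+\frac12)d_k\ge\Delta$, and the second gives $(j+\frac12)d_k<\Delta$. So $B'$ is the block (8). Its gaps exceed $\theta/(J+\frac12)\ge\varepsilon$, so its sets are the $S_k(x')$. The next node therefore belongs to $T(x,\theta)$.

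The path thus reaches a leaf of $T(x,\theta)$ whose sets are those of $x'$. This leaf is selected, and there are $O(n^2\log n)$ such leaves. By Lemma 5.1, two copies reaching the same leaf differ by at most $n\theta=O(n^5\varepsilon)$. This proves (b), and the case $\varepsilon=0$ completes (a). □

## 8 SBCs for matrix groups

A matrix group does not preserve the sorted components of a vector, so gaps are no longer available. Instead, we name the direction of $x$ by a nearby integer vector $v$. Lattice reduction finds a subspace containing the displacement of every group element that almost fixes $v$. We then continue with the projection of $x$ on that subspace.

### 8.1 The tree

We use the invariant inner product of Sect. 6.2. Let $P_L$ denote orthogonal projection on a subspace $L$, and let $\mathbf e_i$ be the $i$-th unit vector. The identity

$$\langle \mathbf e_i(g-I),y\rangle=\langle \mathbf e_i,yg^{-1}-y\rangle\tag{9}$$

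shows that $g\in G$ fixes $L^\perp$ pointwise if and only if all rows of $g-I$ lie in $L$. Such an element commutes with $P_L$.

Set
$$\rho=500n^2,\qquad J=200n^2,\qquad M=J(2\rho+3)^n.$$
Enlarge $\Lambda$ so that $\Lambda\ge\max\{2^n,\rho+1\}$, and put $R_j=\Lambda^{(6n+7)j}$. For $v\in\mathbb Z^n$, define the norm $N_v(a)=(\|a\|^2+\langle a,v\rangle^2)^{1/2}$.

**8.1 Lemma**
*Given a rational subspace $L$ and $v\in\mathbb Z^n$, one can compute in deterministic polynomial time a subspace $L(v)\subseteq L$ which contains every $a\in L\cap\mathbb Z^n$ with $N_v(a)\le\Lambda^4$, together with a basis of integer vectors $b$ with $N_v(b)\le\Lambda^5$.*

*Proof.* Compute a basis $b_1,\dots,b_d$ of $L\cap\mathbb Z^n$ that is LLL-reduced for $N_v$ [15], with Gram–Schmidt vectors $b_i^*$. Let $k$ be the last index with $N_v(b_k^*)\le\Lambda^4$, or $0$ if there is none. Put $L(v)=\operatorname{span}(b_1,\dots,b_k)$.

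A lattice vector outside $L(v)$ has norm at least $N_v(b_i^*)>\Lambda^4$ for some $i>k$. For $i\le k$, we have $N_v(b_i)^2\le2^{k-1}N_v(b_k^*)^2$ by [15, Prop. 1.6]. □

Each node $\nu$ carries a subspace $L_\nu$, and its tag is an integer basis of $L_\nu^\perp$. The root carries $\mathbb R^n$. A node carrying $L$ has a child $\nu'$ for each pair $(j,v)$ with $j\in[J]$, $v\in\mathbb Z^n$, $|v|\le R_j+\rho$ and $L(v)\ne L$. This child carries $L(v)$.

Dimensions decrease along paths, and Lemma 8.1 bounds the bases independently of the depth. We therefore have a tagged tree, whose nodes are sequences of pairs $(j,v)$.

For such a child $\nu'$ and $x\in\mathbb R^n$, write
$$w=P_Lx,\qquad z=P_{L(v)}x,\qquad u=w-z.$$
We say that $x$ *fits* $\nu'$ if

$$\bigl|R_ju-|u|\,v\bigr|\le\rho|u|\qquad\text{and}\qquad2\Lambda^2R_j|zg|\le|u|\ \text{ for some }g\in G.\tag{10}$$

This condition is $G_{\nu'}$-invariant, since an element of $G_{\nu'}$ fixes $u$ and moves $z$ within its orbit.

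By (4), the second inequality gives $|z|\le|u|/(2R_j)$. If $w\ne0$, it follows that $u\ne0$ and

$$\left|\frac u{|u|}-\frac w{|w|}\right|\le\frac{2|z|}{|u|}\le\frac1{R_j}.\tag{11}$$

Hence, if $x$ fits $\nu'$ and $w\ne0$, then

$$\bigl|R_jw/|w|-v\bigr|\le\rho+1.\tag{12}$$

**8.2 Lemma**
*Let $P_{L_\nu}x\ne0$ and $g\in G_\nu$. If $x$ and $xg$ both fit a child $\nu'$ of $\nu$, then $g\in G_{\nu'}$.*

*Proof.* Let $p=R_jw/|w|$ and $p'=R_jwg/|wg|$. By (12) and (4), $\|p-v\|\le\Lambda^2$ and $\|p'-v\|\le\Lambda^2$. Since $p'$ is a positive multiple of $pg$,
$$\|pg-p'\|=\bigl|\,\|p\|-\|p'\|\,\bigr|\le2\Lambda^2.$$
Thus $\|vg-v\|\le4\Lambda^2$.

Each row $a$ of $g-I$ lies in $L_\nu\cap\mathbb Z^n$ and satisfies $\|a\|\le2\Lambda$. By (9), $|\langle a,v\rangle|\le4\Lambda^3$. So $N_v(a)\le\Lambda^4$, and $a\in L_{\nu'}$ by Lemma 8.1. □

**8.3 Lemma**
*If $P_{L_\nu}x\ne0$, then $x$ fits at least $(1-\gamma)M$ and at most $M$ children of $\nu$.*

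*Proof.* The upper bound follows from (12). For the lower bound, write $L=L_\nu$ and scale $x$ so that $|w|=1$. Define

$$E_j=\operatorname{span}\{a\in\mathbb Z^n\mid\|a\|\le\Lambda^5,\ |\langle a,w\rangle|\le\Lambda^8/R_j\}.$$

These spaces decrease with $j$. Hence $E_j=E_{j+1}$ for all but at most $n$ values of $j\in[J]$. Take such a $j$, and any integer vector $v$ with $|R_jw-v|\le\rho-1$.

Each basis vector $b$ of $L(v)$ satisfies
$$R_j|\langle b,w\rangle|\le|\langle b,v\rangle|+\|b\|\,\|R_jw-v\|\le\Lambda^5+\Lambda^7\le\Lambda^8.$$
So $L(v)\subseteq E_j=E_{j+1}$.

Choose a basis of $E_{j+1}$ among its defining vectors. Its Gram matrix is integral and positive definite, with eigenvalues at most $n\Lambda^{10}\le\Lambda^{11}$. Its least eigenvalue is therefore at least $\Lambda^{-11(n-1)}$. This gives

$$\|z\|^2\le\|P_{E_{j+1}}w\|^2\le\Lambda^{11(n-1)}\,n\Lambda^{16}/R_{j+1}^2.$$

The bound also holds if $E_{j+1}=0$. It follows that $|z|\le\Lambda^{6n+4}/R_{j+1}=\Lambda^{-3}/R_j$.

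In particular $|u|\ge1/2$, so $L(v)\ne L$ and $(j,v)$ defines a child. The second inequality of (10) holds with $g=I$. Hence (11) holds, and the first inequality of (10) follows from the choice of $v$.

We have found at least $(J-n)(2\rho-2)^n\ge(1-\gamma/2)^2M$ children. □

### 8.2 The constraints

Let $U_\nu$ be the set of points that fit every non-root node on the path to $\nu$. It is $G_\nu$-invariant. Define

$$F=\bigcup_{\nu\text{ selected}}\bigl(U_\nu\cap L_\nu^\perp\bigr).$$

*Proof of Thm. 1.2.* A certificate contains a selected node, certified as in Thm. 6.2. For each step on its path, it also names the element $g$ in (10), and a coordinate and sign at which $u$ attains $|u|$. Once these are fixed, the choice of coordinate, the conditions (10) and the equation $P_{L_\nu}x=0$ are all expressed by homogeneous linear inequalities in $x$. Their coefficients are computable in polynomial time. Lemma 2.1 yields the system, which describes $F$ whenever Thm. 6.2(b) holds.

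Fix $x$ and put $O_\nu=xG\cap U_\nu$. We define a subtree $T(x)$ from the root down, maintaining the property that $O_\nu$ is a single $G_\nu$-orbit.

- If $P_{L_\nu}$ vanishes on $O_\nu$, then $O_\nu$ is a single point, and $\nu$ is a leaf.
- Otherwise $P_{L_\nu}$ vanishes nowhere on $O_\nu$, and we include all children $\nu'$ with $O_{\nu'}\ne\emptyset$. By Lemma 8.2, each $O_{\nu'}$ is a single $G_{\nu'}$-orbit.

Let $\nu$ be internal and $x'\in O_\nu$. For each included child $\nu'$, Lemma 8.2 shows that $\{g\in G_\nu\mid x'g\text{ fits }\nu'\}$ is a coset of $G_{\nu'}$. Double counting gives

$$\sum_{\nu'}\frac{|G_{\nu'}|}{M|G_\nu|}=\frac1{|G_\nu|}\sum_{g\in G_\nu}\frac{\#\{\text{children of }\nu\text{ that }x'g\text{ fits}\}}M.$$

By Lemma 8.3, this lies in $[1-\gamma,1]$. So $T(x)$ is balanced.

The tree $T(x)$ is determined by the signs at $x$ of the linear forms occurring in the conditions $xg\in U_\nu$ and $P_{L_\nu}(xg)=0$, over all nodes, group elements and choices of coordinates and signs. The logarithm of the number of these forms is polynomially bounded. Hence there are at most $2^h$ distinct trees $T(x)$, for a polynomially bounded $h\ge n$. Apply Thm. 6.2 to this family.

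Each $T(x)$ then has a selected leaf $\nu$, and the point of $O_\nu$ lies in $F$. Thus $F$ is valid.

Conversely, let $x'\in xG\cap F$ be witnessed by a selected node. Let $\nu$ be the first node on its path with $P_{L_\nu}x'=0$. Then $\nu$ is a selected leaf of $T(x)$ and $O_\nu=\{x'\}$. The multiplicity is therefore $O(nh)$. □

## 9 Application to the Kissing Number Problem

For $N$ spheres in $\mathbb R^D$, the formulation studied in [16] is

$$\max\{\alpha\in[0,1]\mid\|x^i\|_2^2=4\ \ (i\le N),\ \ \|x^i-x^j\|_2^2\ge4\alpha\ \ (i<j)\}.$$

It is invariant under the infinite group $O(D)\times S_N$. Rotations are usually handled by putting the first few centres in triangular form, as in [14]. When those centres are linearly dependent, a continuum of copies can remain. We apply the triangular form to random combinations of the centres instead.

**9.1 Theorem**
*Let $N\ge\max\{3,D\}$. One can generate in randomized polynomial time constraints that are linear in the coordinates, the products $x^i\cdot x^j$ and auxiliary binary variables, with the following property. With probability at least $3/4$, they keep at least one and at most $N^{O(1)}$ points of every $(O(D)\times S_N)$-orbit of feasible configurations.*

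*Proof.* Apply Thm. 1.3 to the action of $S_N$ on the $\binom N2$ quantities $(4+x^i\cdot x^j)/8\in[0,1]$. With probability at least $7/8$, each orbit retains between $1$ and $O(N^4\log N)$ Gram matrices. Each Gram matrix corresponds to one $O(D)$-orbit, so it remains to treat $O(D)$.

For $C\in[2D]^{N\times D}$, put $v^k=\sum_iC_{ik}x^i$. Let $Q_C$ be the cone defined by

$$v^k_l=0\quad(l>k),\qquad-2v^k_k\le x^i_l\le2v^k_k\quad(i\le N,\ l\ge k).$$

*Each $O(D)$-orbit meets $Q_C$ at most once.* Let $t$ be maximal with $v^1_1,\dots,v^t_t>0$. The constraints force the centres to span the space of the first $t$ unit vectors, so $t$ is their rank. These unit vectors are the Gram–Schmidt orthonormalization of $v^1,\dots,v^t$. An orthogonal map taking the configuration to another one in $Q_C$ must fix them, and hence fixes every centre.

*A uniformly random $Q_C$ meets a given orbit with probability at least $1/2$.* Let $\Pi_k$ be the projection on the orthogonal complement of $v^1,\dots,v^{k-1}$. Call $C$ *good* if
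$$\|\Pi_kx^i\|_2\le2\|\Pi_kv^k\|_2\qquad\text{for all }i,k.$$
If $C$ is good, orthonormalize $v^1,v^2,\dots$ up to the first dependence. The vectors obtained span all the centres, and mapping them to the first unit vectors gives a point of $Q_C$.

Fix the first $k-1$ columns of $C$, and let $i$ maximize $\|\Pi_kx^i\|_2$. Fix also the entries of column $k$ other than $C_{ik}$. By the triangle inequality, at most one of the $2D$ values of $C_{ik}$ violates the condition for $k$. Summing over $k$ gives failure probability at most $1/2$.

*Polynomially many matrices suffice for all orbits.* Write $\Gamma$ for the Gram determinant. Then $C$ is good exactly when
$$\Gamma(v^1,\dots,v^{k-1},x^i)\le4\,\Gamma(v^1,\dots,v^k)\qquad\text{for all }i,k.$$
The two conditions agree up to and including the first dependent $v^k$. There, both force all centres into the span of the earlier vectors, and afterwards both are trivial.

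A family of $s\ge d\ge2$ polynomials of degree at most $t$ in $d$ variables has at most $(50ts/d)^d$ sign vectors [18, Thm. 6.2.1]. Here $s=ND(2D)^{ND}$, $t=2D$ and $d=ND$. The set of good matrices therefore has at most $2^{h}$ possibilities, with $h=O(N^2D^2\log(2D))$.

Draw $h+3$ matrices independently. With probability at least $7/8$, every configuration has a good one among them. Impose membership in the union of their cones, using one binary variable per cone and the bounds $|x^i_l|\le2$. Each $O(D)$-orbit then keeps between $1$ and $h+3$ points. □

## 10 Conclusion

For bounded programs with continuous variables, randomized SBCs of polynomial size leave only polynomially many copies of each solution, for every finite group of integer matrices. For permutation groups this is compatible with small coefficients and a feasibility tolerance. Convex constraints cannot achieve it in general, and closedness alone can force $n-1$ copies.

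Three questions remain. The first is whether multiplicity $O(n)$ is attainable on $[0,1]^n$ in polynomial size for all permutation groups. The second is whether Thm. 1.2 extends to all compact groups, as Sect. 9 suggests. The third is whether the separation of scales in Sect. 5 and 7 can be used as a branching rule, avoiding the circuits that make the present formulations large.
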